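# The Price of an Unknown Error Law in Robust Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best loss function for a robust regression estimator depends on the law of the errors. We ask whether a single estimator can match, for every error law, the minimax estimator that knows this law. The regression operator is Hölder of order $b\le1$, the i.i.d. covariates have small ball probabilities of order $h^D$ with $D\ge1$, and the loss is the integrated squared error. The errors are symmetric, arbitrary on a bounded interval, and have convex tails with some polynomial decay. We construct an estimator, not computationally efficient, whose risk is at most $1+o(1)$ times that of the oracle when $D>(3+\sqrt{17})b/2$. In this comparison, the oracle's sample size and Hölder constant are changed by factors tending to one. The result allows an unknown scale function and a limited number of arbitrary outlying responses, and it extends to infinite-dimensional Gaussian curves. The threshold is sharp. Below it, there is a design on which every estimator loses a power of $n$, for a generic error law and infinitely many $n$. We determine this worst-case power exactly.

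**Keywords:** Functional data analysis, robust regression, kNN method, unknown error distribution, minimax risk, oracle inequality.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. We consider the model

$$Y=r(X)+\sigma(X)\,\epsilon, \tag{1}$$

where $\epsilon$ is independent of $X$ and has an unknown law $P$. A standard robust estimator of $r$ is the $k$ nearest neighbors (kNN) M-estimator

$$\hat\theta_x=\operatorname*{argmin}_t\sum_{i=1}^nK\big(h_k^{-1}d(x,X_i)\big)\,\rho(Y_i-t). \tag{2}$$

Here $\rho$ is a loss function, $K$ is a kernel, and $h_k$ is the distance from $x$ to its $k$-th neighbor.

Nonparametric functional regression is presented in Ferraty et al. [Ferraty and Vieu (2006)]. Its robust version was studied by Azzedine et al. [Azzedine, Laksaci and Ould Saïd (2008)]. Our starting point is the paper of Bachir et al. [Bachir, Almanjahie and Attouch (2020)], who seek an automatic robust procedure and give a rate for (2) that is uniform in $k$.

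Their loss $\rho$ is fixed, although it can matter as much as $k$. Suppose that $r$ is Hölder of order $b$, that the design has dimension $D$, and put $s=b/D$. The best squared error is of order $n^{-2s/(1+2s)}$ for Gaussian errors, $n^{-2s/(1+s)}$ for uniform errors, and $n^{-2s}$ without errors. A fully automatic method should reach the best accuracy that $P$ permits without being told $P$.

Earlier results of this kind require some regularity of $P$. For a location parameter they go back to Stone [Stone (1975)]. Compton et al. [Compton and Valiant (2025)] show that the known-law rate is nearly attainable for centered mixtures of a bounded number of symmetric log-concave laws, but not for all symmetric unimodal laws. See also [Wang and Gao (2026)] and, for linear regression, [Compton and Schramm (2026)].

In nonparametric regression, Chichignoud et al. [Chichignoud and Lederer (2014)] select a convex loss from the data. Young et al. [Young, Shah and Samworth (2026)] adapt to errors having a score function, within a constant of the minimax bound. Jirak et al. [Jirak, Meister and Reiß (2014)] treat one-sided errors. Baraud et al. [Baraud and Birgé (2018)] estimate $r$ and the error density jointly in Hellinger distance, with bounds that depend on a model for this density.

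We allow $P$ to be completely arbitrary on a bounded interval, so it may have atoms, singular parts and any number of modes. We compare directly with the minimax risk for known $P$, without computing it. Under the conditions of Section 2, and with the slightly modified benchmark (3), the best achievable ratio of the two risks in the worst case over error laws and designs is as follows.

| Range of $D/b$ | Ratio to the known-law risk |
|---|---|
| $D/b>\frac{3+\sqrt{17}}2$ | at most $1+o(1)$ |
| $\frac{1+\sqrt{17}}2\le D/b<\frac{3+\sqrt{17}}2$ | $n^{2s-(1-s)/(1+s)}$ |
| $1\le D/b\le\frac{1+\sqrt{17}}2$ | $n^{2s-2s/(1+2s)}$ |

The last two entries hold up to logarithms, and their lower bounds hold along a subsequence. For Lipschitz operators, ignorance of $P$ thus costs nothing in dimension $D\ge4$, whereas it can cost $n^{1/6}$, $n^{1/2}$ and $n^{4/3}$ in dimensions $3$, $2$ and $1$.

The threshold comes from close pairs of covariates. At an isolated covariate, the roughness of $r$ acts as additional noise of some size $\eta$, and hides the finer details of $P$ even from the oracle. The coarser details are described by about $1/\eta$ numbers. About $n^2\eta^{1/s}$ covariates are not isolated, and for these we try all possible responses. Balancing the two counts gives about $\exp(n^{2s/(1+s)})$ candidate estimators. Choosing among them costs $n^{-(1-s)/(1+s)}$, which is below the noiseless rate exactly when $2s^2+3s<1$.

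Several ingredients come from elsewhere. Noise is added to the data in [Gupta, Lee and Price (2023)]. Close pairs and local random perturbations of $r$ are used for variance estimation in [Shen, Gao, Witten et al. (2020)]. Error laws with random patterns appear in the lower bounds of [Compton and Valiant (2025)]. Lemma 2 uses moment matching as in [Ghosal and van der Vaart (2001)], and Lemma 3 is a Huber-loss version of the usual hold-out inequality [Györfi, Kohler, Krzyżak et al. (2002)].

Section 2 contains the conditions, the theorems, their proofs and some applications. Section 3 concludes.

## 2 Main results

Let $\mu$ be the law of $X$ and $\|\cdot\|$ the norm of $L^2(\mu)$. Fix $0<b\le1\le D$, $L>0$, $A\ge1$ and $p>0$. All functions are measurable, and estimators may be randomized. We use the following conditions.

**(A1)** There are a semi-metric $d_0\le d$ and constants $c_1,c_2>0$ such that
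$$c_1h^D\le\mathbb P(d_0(x,X)\le h)\le c_2h^D\qquad(x\in\mathcal F,\ 0<h\le1).$$

**(A2)** The operator $r$ belongs to
$$\Sigma(L)=\{r:\ |r(x)|\le L,\ |r(x)-r(x')|\le L\,d(x,x')^b\text{ for all }x,x'\}.$$
The scale $\sigma$ belongs to a given nonempty set $\mathcal S$ of functions from $\mathcal F$ to $[0,1]$.

**(A3)** The law $P$ belongs to the class $\mathcal P$ of laws satisfying one of two conditions:

(i) $P$ is symmetric, $\mathbb P(|\epsilon|>t)\le(A/t)^p$ for $t>0$, and $P$ has a convex density, possibly zero, on $(A,\infty)$;

(ii) $P$ has mean zero and is supported by $[-A,A]$.

The basic case of (A1) is $d_0=d$. For suitable $A$ and $p$, the class $\mathcal P$ contains the Gaussian, Student and Cauchy laws. It always contains the set $\mathcal P_1$ of symmetric laws on $[-1,1]$, which is a compact metric space under weak convergence.

Throughout, $n$ is large, $C$ and $c$ are generic positive constants depending only on the constants above, and
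$$\lambda=\log n,\qquad\gamma=\lambda^{-2},\qquad s=\frac bD,\qquad\alpha=\max\Big\{\frac{1-s}{1+s},\frac{2s}{1+2s}\Big\}.$$
The benchmark is

$$R_n^+(P)=R_{n'}\big(P,(1+\gamma)L\big),\qquad R_m(P,L)=\inf_T\sup_{r\in\Sigma(L),\,\sigma\in\mathcal S}\mathbb E\|T-r\|^2, \tag{3}$$

where $n'=n-\lceil\gamma n\rceil$. The infimum is over all estimators that use $m$ observations from (1) and know $P$ and $\mu$.

**Theorem 1:** *Assume (A1)–(A3), and let an adversary who sees the sample replace at most $\ell\ge0$ responses. There is an estimator $\hat r$, depending only on $\mu$, $\mathcal S$, $\ell$ and the constants in (A1)–(A3), such that for every $P\in\mathcal P$,*

$$\sup_{r,\sigma}\mathbb E\|\hat r-r\|^2\le(1+C\gamma)R_n^+(P)+\lambda^C\Big(n^{-\frac{1-s}{1+s}}+n^{-\frac23}+\frac\ell n\Big). \tag{4}$$

**Theorem 2:** *Let $D<(3+\sqrt{17})b/2$, so that $\alpha<2s$. Take $\mathcal S=\{1\}$, $\ell=0$ and an integer $1\le q\le D$. There is a law $\mu$ on a bounded set $\mathcal F\subset\mathbb R^q$, satisfying (A1) with $d_0(x,x')=d(x,x')=|x-x'|_\infty^{q/D}$, that has the following property. For every sequence of estimators $\hat r_n$ there is a dense $G_\delta$ set of laws $P\in\mathcal P_1$ for each of which, for infinitely many $n$,*

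$$R_n^+(P)\le\lambda^7n^{-2s}\qquad\text{and}\qquad\sup_{r\in\Sigma(L)}\mathbb E\|\hat r_n-r\|^2\ge\lambda^{-C}n^{-\alpha}. \tag{5}$$

For integer $D$, the choice $q=D$ gives an ordinary norm on $\mathbb R^D$. For uncontaminated data, define the price of ignorance by
$$\Pi_n=\inf_{\hat r}\ \sup_{P\in\mathcal P}\ \sup_{r,\sigma}\ \frac{\mathbb E\|\hat r-r\|^2}{R_n^+(P)}.$$

**Corollary:** *Assume (A1)–(A3).*

*(i) If $D>(3+\sqrt{17})b/2$, the estimator of Theorem 1 has risk at most $(1+o(1))R_n^+(P)$, uniformly in $P\in\mathcal P$. This holds for $\ell\le n^{1-2s-\delta}$, with any fixed $\delta>0$.*

*(ii) If $D\le(3+\sqrt{17})b/2$ and $d_0=d$, then $\Pi_n\le\lambda^Cn^{2s-\alpha}$. In the setting of Theorem 2, $\limsup_n\log\Pi_n/\log n=2s-\alpha>0$.*

**Proof of Theorem 1**

The proof rests on four lemmas. We write $\mathrm{TV}$ for the total variation distance between laws.

**Lemma 1:** *Let $n^{-4/D}\le h\le1/4$ and $\eta_h=h^b\lambda^{-4}$. There is a Gaussian process $W_h$ on $\mathcal F$ such that:*

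*(i) $W_h(x)\sim\mathcal N(0,\eta_h^2)$ for every $x$, and the restrictions of $W_h$ to sets at mutual $d_0$-distances greater than $4h$ are independent;*

*(ii) with probability at least $1-n^{-2}$, we have $W_h\in\Sigma(\gamma L/2)$ and $\sup|W_h|\le\gamma Lh^b/2$.*

**Lemma 2:** *Let $n^{-2}\le\eta\le1$. The class $\mathcal P$ has a partition into at most $\exp\{C\lambda^2(\eta^{-1}+n^{1/3})\}$ cells with the following property. If the laws of $\epsilon$ and $\epsilon'$ are in the same cell, $\sigma\in[0,1]$, and $Z\sim\mathcal N(0,\eta^2)$ is independent of them, then*
$$\mathrm{TV}(\sigma\epsilon+Z,\ \sigma\epsilon'+Z)\le Cn^{-2/3}.$$

Let $\rho$ be the Huber loss, equal to $u^2/2$ for $|u|\le\kappa$ and to $\kappa|u|-\kappa^2/2$ otherwise, with $\kappa=3L+A\gamma^{-1/p}$.

**Lemma 3:** *Let $\mathcal G^*$ be a fixed finite set of functions bounded by $2L$, and let $\mathcal G$ be any nonempty random subset. Let $\hat g$ minimize $\sum_{i>n'}\rho(Y_i-g(X_i))$ over $\mathcal G$, after at most $\ell$ responses have been replaced. Then*
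$$\|\hat g-r\|^2\le(1+C\gamma)\min_{g\in\mathcal G}\|g-r\|^2+S,\qquad \mathbb ES\le\lambda^C\,\frac{1+\log|\mathcal G^*|+\ell}n .$$

**Lemma 4:** *For every $P$, we have $R_n^+(P)\ge cn^{-2s}$.*

*Construction of the estimator.* Put
$$h=n^{-2/(D+b)},\quad h'=n^{-4/D},\quad\eta=\eta_h,\quad\eta'=\eta_{h'},\quad M=n^{2s/(1+s)}+n^{1/3},\quad H=\lceil\lambda M\rceil.$$
Note that $n^2h^D=h^{-b}=n^{2s/(1+s)}$. Let $G$ be the set of multiples of $\zeta=\eta'/n^2$ in $[-n^{1+2/p},n^{1+2/p}]$, so that $|G|\le n^C$. Write $[y]$ for the point of $G$ nearest to $y$.

In each cell of Lemma 2, choose a law $Q$ and an estimator $T_Q$, based on $n'$ observations and bounded by $2L$, such that

$$\sup_{r\in\Sigma((1+\gamma)L),\,\sigma}\mathbb E_Q\|T_Q-r\|^2\le\inf_{P\text{ in the cell}}R_n^+(P)+\frac1n. \tag{6}$$

The estimator is obtained in three steps.

1. For $i\le n'$, draw independent $Z_i\sim\mathcal N(0,\eta^2+\eta'^2)$ and $V_i\sim\mathcal U[-\zeta/2,\zeta/2]$. Put $y_i^\circ=[Y_i+Z_i]$, using the observed responses.
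2. Let $\mathcal G$ consist of the functions $T_Q\big((X_i,y_i+V_i)_{i\le n'}\big)$, for all chosen laws $Q$ and all $y\in G^{n'}$ that differ from $y^\circ$ in at most $H+\ell$ coordinates. The internal randomization of each $T_Q$ is drawn once.
3. Let $\hat r$ be the member of $\mathcal G$ selected as in Lemma 3.

The list $\mathcal G$ is contained in the list $\mathcal G^*$ built from the uncontaminated responses with radius $H+2\ell$. The latter is independent of the uncontaminated observations with $i>n'$, and

$$\log|\mathcal G^*|\le C\lambda^2(\eta^{-1}+n^{1/3})+(H+2\ell)\log(1+n|G|)\le\lambda^C(M+\ell). \tag{7}$$

*The list contains a good function.* Let $Q$ be the chosen law in the cell of $P$. Take independent processes $W=W_h$ and $W'=W_{h'}$, and independent errors $\epsilon_i^*\sim Q$. Define
$$Y_i^*=(r+W+W')(X_i)+\sigma(X_i)\epsilon_i^*,\qquad i\le n'.$$
On the events of Lemma 1(ii), $r+W+W'$ lies in $\Sigma((1+\gamma)L)$ and is within $\gamma Lh^b$ of $r$. Condition on $W,W'$, and use (6) and $(u+v)^2\le(1+\gamma)u^2+(1+\gamma^{-1})v^2$. This gives

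$$\mathbb E\big\|T_Q\big((X_i,Y_i^*)_i\big)-r\big\|^2\le(1+\gamma)R_n^+(P)+C\gamma h^{2b}+\frac Cn\le(1+C\gamma)R_n^+(P)+\frac Cn. \tag{8}$$

The last step uses $h^{2b}\le n^{-2s}$ and Lemma 4.

We next show that rounding is harmless. Except with probability $Cn^{-2}$, all covariates are more than $4h'$ apart. Given such a design and $W$, the $Y_i^*$ are independent, and their densities are convolutions with $\mathcal N(0,\eta'^2)$. The derivatives of these densities have $L^1$ norm at most $1/\eta'$. Averaging a density over cells of length $\zeta$ therefore changes it by at most $\zeta/\eta'=n^{-2}$ in $L^1$. By (A3), all the $Y_i^*$ lie in the range of $G$ except with probability $C/n$. Hence $(X_i,[Y_i^*]+V_i)_i$ and $(X_i,Y_i^*)_i$ are within $C/n$ in total variation, and the bound (8) also holds for
$$g^*=T_Q\big((X_i,[Y_i^*]+V_i)_i\big).$$

It remains to couple $Y^*$ with the data so that $g^*\in\mathcal G$. Call $i\le n'$ isolated if $d_0(X_i,X_j)>4h$ for all other $j\le n'$. Given $X_1,\dots,X_{i-1}$, the probability that $X_i$ is within $4h$ of one of them is at most $Cnh^D$. The number of such indices is thus dominated by a binomial variable with mean $CM$. The same holds in the reverse order, and every non-isolated index is counted in one of the two orders.

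Given the design, the $Y_i^*$ with isolated $i$ are independent of one another and of the remaining ones. By Lemma 2, each is within $Cn^{-2/3}$ in total variation of the uncontaminated $Y_i+Z_i$. Couple these pairs maximally and independently, and generate the remaining $Y_i^*$ from their joint law. The number of disagreements at isolated indices is dominated by a binomial variable with mean $Cn^{1/3}$.

By Chernoff's bound, except with probability $C/n$, the vector $([Y_i^*])_i$ differs from the uncontaminated $([Y_i+Z_i])_i$ in at most $H$ coordinates. Then $g^*\in\mathcal G$, whatever the adversary does. Lemma 3, applied conditionally on $\mathcal G^*$, together with (7) and the bound for $g^*$, gives (4). ∎

**Proof of Lemma 1:** Take a maximal $h$-separated set $\mathcal Z$ for $d_0$. Comparing volumes in (A1) shows that $|\mathcal Z|\le Ch^{-D}$ and that at most $C$ of its points are within $2h$ of any $x$. Put
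$$\varphi_z(x)=\min\{1,(2-d_0(x,z)/h)_+\}.$$
The vector $(\varphi_z(x))_z$ has Euclidean norm at least one. Let $u(x)$ be its normalization, and set $W_h=\eta_h\sum_z\xi_zu_z$ with independent standard normal $\xi_z$. Points more than $4h$ apart involve disjoint sets of coefficients, which proves (i).

Normalization is 1-Lipschitz outside the unit ball. So, when $\max_z|\xi_z|\le\lambda$,
$$|W_h(x)|\le C\lambda^{-3}h^b,\qquad|W_h(x)-W_h(x')|\le C\lambda\eta_h\min\{1,d_0(x,x')/h\}\le C\lambda^{-3}d(x,x')^b.$$
The complementary event has probability at most $Cn^4e^{-\lambda^2/2}\le n^{-2}$. ∎

**Proof of Lemma 2:** It suffices to take $\sigma=1$. Indeed, the case $\sigma=0$ is trivial, and division by $\sigma\in(0,1)$ only increases the Gaussian smoothing.

Split $[-2A,2A]$ into $N\le C/\eta$ intervals $I_i$ of length at most $\eta$, with centers $x_i$. For $0\le j<\lambda$, record the moments
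$$m_{ij}(P)=\int_{I_i}\big((y-x_i)/\eta\big)^j\,dP(y)$$
to precision $1/(nN)$. There are at most $\exp(C\lambda^2/\eta)$ records. The standard normal density $\phi$ and the Hermite polynomials $H_j$ satisfy
$$\phi(x-u)=\phi(x)\sum_j\frac{u^jH_j(x)}{j!},\qquad\int|H_j|\phi\le\sqrt{j!}.$$
Also $|m_{ij}(P)|\le P(I_i)$. If $P$ and $Q$ have the same record, the $L^1$ distance between their smoothed central parts is therefore at most
$$\sum_{i,j}\frac{|m_{ij}(P)-m_{ij}(Q)|}{\sqrt{j!}}\le\frac Cn+\sum_{j\ge\lambda}\frac2{\sqrt{j!}}\le\frac Cn.$$

The two tails are mirror images, and the mass beyond $An^{1/p}$ is at most $1/n$. Cover $(2A,An^{1/p}]$ by $C\lambda$ intervals $(t,2t]$ with $t\ge2A$. The tail density $f$ is convex and integrable, hence nonincreasing. Thus $u\mapsto tf(tu)$ is a convex function from $[1,2]$ to $[0,2]$. Such functions can be covered by $\exp(C\delta^{-1/2})$ balls of radius $\delta$ in $L^1$ [Guntuboyina and Sen (2013)]. Take $\delta=n^{-2/3}/\lambda$ and record one ball for each interval. The joint records define the partition. ∎

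**Proof of Lemma 3:** For $\sigma\in[0,1]$, let $\Gamma(u)=\mathbb E[\rho(\sigma\epsilon+u)-\rho(\sigma\epsilon)]$. By (A3), $\Gamma'(0)=0$, and $\Gamma''(u)=\mathbb P(|\sigma\epsilon+u|\le\kappa)\in[1-\gamma,1]$ for almost all $|u|\le3L$. Hence $\Xi_g=\rho(Y-g(X))-\rho(Y-r(X))$ and $e_g=\mathbb E\Xi_g$ satisfy
$$\tfrac{1-\gamma}2\|g-r\|^2\le e_g\le\tfrac12\|g-r\|^2,\qquad|\Xi_g|\le\kappa^2,\qquad\mathbb E\Xi_g^2\le4\kappa^2e_g.$$
Let $\bar\Xi_g$ be the average over the uncontaminated observations with $i>n'$, and put $S_0=\max_{g\in\mathcal G^*}(|\bar\Xi_g-e_g|-\gamma e_g)_+$. Bernstein's inequality and a union bound give
$$\mathbb P\Big(S_0>\frac{C\kappa^2(t+\log|\mathcal G^*|)}{\gamma^2n}\Big)\le2e^{-t}\qquad(t>0).$$
Replacing one response changes the difference between the criteria of two functions by at most $8L\kappa$. Therefore, for every $g\in\mathcal G$,
$$(1-\gamma)e_{\hat g}\le(1+\gamma)e_g+2S_0+\frac{8L\kappa\ell}{\gamma n}.$$
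The claim follows, since $\kappa\le\lambda^C$. ∎

**Proof of Lemma 4:** Define $h$ by $c_2h^D=1/(2n)$. By (A1), there are at least $cn$ points $z$ at mutual $d_0$-distances greater than $2h$. The function $r=\frac L2\sum_z\pm(h-d_0(\cdot,z))_+^b$, with independent random signs, belongs to $\Sigma(L)$. The ball of radius $h$ around $z$ contains no covariate with probability at least $1/2$, and then the data carry no information on its sign. Each ball thus contributes at least $ch^{2b+D}$ to the Bayes risk. ∎

### 2.1 Sharpness of the threshold

**Proof of Theorem 2**

We split the design into $M$ blocks separated by thin gaps. Most errors lie on a lattice, which reveals $r$ on each block up to a multiple of the lattice step. The other errors carry a fine pattern that can be read only at close pairs of covariates. This pattern identifies the multiples if it is known, but there are too few close pairs to learn it.

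*Parameters.* The letters $M$, $\eta$ and $h$ are now redefined. For each large $n$, choose integer powers of $2^q$
$$M\asymp n^{1-\alpha}\lambda^{-15/s},\qquad v_0\asymp\lambda^2/n,\qquad v\asymp M\lambda^3/n^2,$$
and integer powers of $2$
$$\Delta\asymp\lambda v_0^s,\qquad\eta\asymp\lambda^2v^s,\qquad a\asymp\lambda^{-1}\sqrt{M/n}.$$
Since $0<\alpha<2s$ and $1-\alpha=\min\{2s/(1+s),\,1/(1+2s)\}$, we have

$$\eta/\Delta\le n^{-c},\qquad\Delta/a\le n^{-c},\qquad M\eta\,\lambda^{8+8/s}\to0,\qquad Ma^{1/s}\to0. \tag{9}$$

*The design.* Put $g=(4a/L)^{1/(qs)}$, so that $gM^{1/q}\to0$. Choose $n_1<n_2<\cdots$ growing so fast that the corresponding $M_j$ increase and
$$g_jM_j^{1/q}\le2^{-j},\qquad\sum_{i>j}g_i\le n_j^{-2}.$$
Let $U$ be uniform on $[0,1)^q$. Obtain $X$ by applying to each coordinate of $U$ the map
$$\Psi(u)=u+\sum_jg_j\lfloor M_j^{1/q}u\rfloor .$$
Let $\mathcal F$ be the range of $X$. The map $\Psi$ does not decrease distances, and it at most doubles the diameter of a dyadic interval. A sup-norm ball of radius $t\le1$ centered in $\mathcal F$ therefore has probability between $(t/4)^q$ and $(2t)^q$. This proves (A1).

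From now on $n=n_j$, and we identify $X$ with $U$. The *blocks* are the $M$ dyadic cubes of volume $1/M$. Their images are at least $g$ apart, while inside a block $|X-X'|_\infty\le2|U-U'|_\infty+n^{-2}$.

*The error laws.* Fix an even density $p_0$ with compact support in $(-1,1)$ such that $\sqrt{p_0}$ is Lipschitz. Such densities are dense in $\mathcal P_1$. Constants and the meaning of "large $n$" may now depend on $p_0$, but the parameters above do not.

Let $\pi_i$, $i\in\mathbb Z$, be probabilities proportional to $p_0(i\Delta)$. Let $\bar P$ be the law of $\Delta I+V$, where $I\sim\pi$ and $V$ is independent of $I$. With probability $3/4$ we take $V=0$, and call the observation a *lattice observation*. Otherwise $V$ is uniform on $\{\Delta/4\le|y|\le\Delta/2\}$. Given $V\ne0$, the error has a density $\bar f$ that is constant on each interval $I_l=[l\eta,(l+1)\eta)$ and gives it a mass $w_l\le C\eta$. Since $\sqrt{p_0}$ is Lipschitz, the squared Hellinger distance between $\bar P$ and its shift by $a$ is at most

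$$\sum_i\big(\sqrt{\pi_i}-\sqrt{\pi_{i-a/\Delta}}\big)^2\le Ca^2. \tag{10}$$

Let $m$ be an even integer in $[\lambda,\lambda+2]$, and define
$$\chi(y)=\operatorname{sign}\sin\big((m+1)\arccos(2y-1)\big),\qquad0<y<1.$$
This function has $m$ sign changes and is symmetric about $1/2$. It is classical that $\chi$ is orthogonal to all polynomials of degree less than $m$. Indeed, after substituting $2y-1=\cos\theta$, this says that $\operatorname{sign}\sin((m+1)\theta)$ is orthogonal to $\sin\theta,\dots,\sin m\theta$ on $(0,\pi)$.

For signs $\omega=(\omega_l)_{l\in\mathbb Z}$ with $\omega_{-1-l}=\omega_l$, put $t_\omega(y)=\omega_l\chi(y/\eta-l)$ on $I_l$. Let $P_\omega$ be obtained from $\bar P$ by replacing $\bar f$ with $\bar f(1+t_\omega)$. Then $P_\omega\in\mathcal P_1$, and $P_\omega\to p_0$ weakly as $n\to\infty$, uniformly in $\omega$.

Put $K_\omega(u)=\sum_lw_l\omega_l\omega_{l+u}$. Call $\omega$ *good* if $|K_\omega(i\Delta/\eta)|\le1/4$ for all integers $i$ with $0<|i|\Delta\le6L+2$. Suppose that the $\omega_l$, $l\ge0$, are independent and uniform, and let $u\ne0$. For all $l$ but at most one, $\mathbb E[\omega_l\omega_{l+u}\omega_{l'}\omega_{l'+u}]$ is nonzero for at most four values of $l'$. Hence $\mathbb EK_\omega(u)^2\le5\max_lw_l\le C\eta$. By Chebyshev's inequality,

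$$\mathbb P(\omega\text{ is not good})\le C\eta/\Delta\to0. \tag{11}$$

The theorem follows from two lemmas, valid for all large $j$.

**Lemma 5:** *If $\omega$ is good, then $R_{\lfloor n/2\rfloor}(P_\omega,3L)\le\Delta^2$.*

**Lemma 6:** *For every estimator $T$ based on $n$ observations, there are a good $\omega$ and an $r\in\Sigma(L/2)$ such that $\mathbb E\|T-r\|^2\ge a^2/40$ under $P_\omega$.*

We may suppose that $|\hat r_n|\le L$. Take $W'=W_{h'}$ and $\eta'=\eta_{h'}$ from Lemma 1, with $h'=n^{-4/D}$. On the event of Lemma 1(ii), $\sup|W'|=o(\Delta)$. As in the proof of Theorem 1, the following two samples are within $Cn^{-2}$ in total variation:

- a sample with regression operator $r+W'$ and error law $P$;
- a sample with regression operator $r$ and error law $P*\mathcal N(0,\eta'^2)$.

For fixed $n$, Scheffé's lemma shows that the law of the second sample is continuous in total variation as a function of $P\in\mathcal P_1$, uniformly in $r$.

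Apply Lemma 6 to the estimator that adds independent $\mathcal N(0,\eta'^2)$ variables to the responses and then runs $\hat r_n$. This gives $\omega$ and $r$. Let $P$ lie in a sufficiently small neighborhood of $P_\omega$. With errors $P$ and regression operator $r+W'$, we then have $\mathbb E\|\hat r_n-r\|^2\ge a^2/40-Cn^{-2}$. Since $n^{-1}\le\Delta=o(a)$, some realization $r+W'\in\Sigma(L)$ has risk at least $a^2/100$ under $P$.

For the same $P$, the oracle may add $\mathcal N(0,\eta'^2)$ variables and run the estimator of Lemma 5 for $P_\omega$. By the same comparison, its risk over $\Sigma(2L)$ is at most $C\Delta^2\le\lambda^7n^{-2s}$.

Let $O_j$ be the interior of the set of $P\in\mathcal P_1$ for which, at $n=n_j$, the maximal risk of $\hat r_n$ is at least $a^2/100$ and $R_n^+(P)\le\lambda^7n^{-2s}$. We have shown that, for each $J$, the closure of $\bigcup_{j\ge J}O_j$ contains every $p_0$. These open sets are therefore dense. By Baire's theorem their intersection is a dense $G_\delta$, and its members satisfy (5) infinitely often. ∎

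**Proof of Lemma 5:** Use a Poisson number of observations with mean $n/4$. This number exceeds $n/2$ with exponentially small probability. The numbers of lattice and non-lattice observations in disjoint cubes are then independent Poisson variables. By Chernoff's bound, the following hold except with probability $n^Ce^{-c\lambda^2}$.

(a) In every dyadic cube of volume $v_0$, the lattice observations form a strict majority.

(b) Every block has at least $c\lambda^3$ dyadic cubes of volume $v$ that contain exactly one observation of each kind.

For (b), note that a block has $1/(Mv)$ cubes of volume $v$, and each qualifies independently with probability at least $c(nv)^2$.

*Recovering $r$ up to a multiple of $\Delta$.* Fix a block and put $\delta=\Delta/100$. On two adjacent cubes of volume $v_0$ in this block, $r$ oscillates by at most $Cv_0^s\le\delta$. In each such cube, choose a point of $\mathbb R/\Delta\mathbb Z$ that is within $\delta$ of more than half of the responses. By (a), such a point exists, and any such point is within $2\delta$ of $r$ modulo $\Delta$ throughout the cube. Lattice responses are within $2\delta$ of it, and the others are at least $\Delta/4-2\delta$ away. The lattice observations are thus identified.

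Lift these points to $\mathbb R$ along a spanning tree of adjacent cubes. Take the first lift in $[0,\Delta)$, and each later lift as close as possible to that of its parent. Since $5\delta<\Delta/2$, the resulting step function $\tilde r$ satisfies
$$|\tilde r+z\Delta-r|\le2\delta$$
on the whole block, for a single integer $z$ with $|z|\Delta\le3L+1$. At a lattice observation, $r(X_i)-z\Delta$ is now known exactly. It is the number congruent to $Y_i$ that is nearest to $\tilde r(X_i)$.

*Recovering $z$.* For each pair in (b), subtract this number from the non-lattice response. The result is $\epsilon+e+z\Delta$, where $|e|\le Cv^s$. Given the design and the kinds of the observations, each $e$ is fixed, and the errors $\epsilon$ are independent with density $\bar f(1+t_\omega)$.

Give each candidate $z'$ with $|z'|\Delta\le3L+1$ the score obtained by averaging $t_\omega(\epsilon+e+(z-z')\Delta)$ over the pairs. Since $\int\chi=0$ and $\chi^2=1$,
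$$\mathbb E\,t_\omega(\epsilon+i\Delta)=K_\omega(i\Delta/\eta).$$
This equals $1$ for $i=0$ and is at most $1/4$ for the other relevant $i$. The function $t_\omega$ has at most $m+1$ jumps per interval $I_l$, so adding $e$ changes the expectation by at most $Cm|e|/\eta\le C/\lambda$. By Hoeffding's inequality and a union bound over $i$ and the blocks, $z$ has the largest score in every block, except with probability $n^Ce^{-c\lambda^3}$.

Output $\tilde r+\hat z\Delta$ on each block, where $\hat z$ maximizes the score, and truncate to $[-3L,3L]$. Output $0$ if a step cannot be carried out. The risk is at most $4\delta^2+n^Ce^{-c\lambda^2}\le\Delta^2$. ∎

**Proof of Lemma 6:** Define $h$ by $h^q=\lambda^{4/s}v$. Let $\xi_z$, $z\in\mathbb Z^q$, be independent, each the sum of $m+1$ independent uniform variables on $[-\eta/2,\eta/2]$. Put
$$W(u)=\sum_z\xi_z\min\{1,(2-2|u/h-z|_\infty)_+\}.$$
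Then $\sup|W|\le C\lambda\eta\le a/4$. The Hölder constant of $W$ is at most $C\lambda\eta/h^{qs}\le C/\lambda$, so $W\in\Sigma(L/4)$.

On each block $B$, let $r=\theta_B+W$, with independent $\theta_B$ uniform on $\{0,a\}$. The choice of $g$ ensures that $r\in\Sigma(L/2)$. Draw $\omega$ as in (11), independently of $r$, and then draw the errors from $P_\omega$. We show that no test can recover $\theta_B$.

Condition on the design. Let $J$ be the set of indices $i$ for which another $U_{i'}$ is within $2h$ of $U_i$, and let $J_B=\{i\in J:U_i\in B\}$. We modify the law of the vector $(W(U_i)+\epsilon_i)_i$ in two steps.

First consider $i\notin J$. The variable $W(U_i)$ is independent of all the other $W(U_{i'})$, and it is the sum of one $\xi_z$ and an independent variable. The density $f$ of $\xi_z$ satisfies $\|f^{(m)}\|_{L^1}\le(2/\eta)^m$. Expand $y\mapsto f(\cdot-y)$ by Taylor's formula at the center of each $I_l$. The vanishing moments of $\chi$ give
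$$\|(\bar ft_\omega)*f\|_{L^1}\le\sum_lw_l\,\frac{(\eta/2)^m}{m!}\,\|f^{(m)}\|_{L^1}\le\frac1{m!}.$$
Replacing all errors outside $J$ by independent draws from $\bar P$ therefore costs at most $n/m!=o(1)$ in total variation.

Next consider the errors in $J$. Generate each non-lattice error by first drawing its interval $I_l$, whose law does not depend on $\omega$, and then its position in that interval. Except with probability $C\eta|J_B||J|$, each sign used by an index of $J_B$ is used by no other index of $J$. In that case, averaging over these signs makes the positions in $J_B$ uniform and independent of everything else. So the errors in $J_B$ can also be replaced by independent draws from $\bar P$, at a cost of $C\eta|J_B||J|$.

We have $\mathbb E|J|\le Cn^2h^q\le CM\lambda^{3+4/s}$ and $\mathbb E|J_B|\le C\lambda^{3+4/s}$. By Markov's inequality and (9), the second cost is at most $CM\eta\lambda^{8+8/s}=o(1)$ outside a set of designs of probability $C/\lambda$.

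After both steps, the $N_B$ errors in $B$ are i.i.d. with law $\bar P$, and are independent of $W$ and of the other errors. By (10), shifting them by $a$ changes the law by at most $Ca\sqrt{N_B}$. The mean of this bound is at most $Ca\sqrt{n/M}\le C/\lambda$. Hence the laws of the data given $\theta_B=0$ and given $\theta_B=a$ are at distance $o(1)$, uniformly in $B$.

Now guess $\theta_B=a$ if the average of $T$ over $B$ exceeds $a/2$, and guess $0$ otherwise. By the preceding bound and (11), with probability at least $1/2-o(1)$ the guess is wrong and $\omega$ is good. A wrong guess implies $\int_B(T-r)^2d\mu\ge a^2/(16M)$. Summing over the blocks gives
$$\mathbb E\big[\|T-r\|^2\,\mathbb 1_{\{\omega\text{ good}\}}\big]\ge a^2/40,$$
which proves the lemma. ∎

**Proof of the Corollary**

The condition in (i) is equivalent to $(1-s)/(1+s)>2s$, and it implies $2s<2/3$. By Lemma 4, the remainder in (4) is then $o(R_n^+(P))$, uniformly in $P$.

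In (ii) we have $s>1/5$, so $(1-s)/(1+s)<2/3$. Theorem 1 and Lemma 4 give $\Pi_n\le\lambda^Cn^{2s-(1-s)/(1+s)}$.

For the other exponent, use (2) with equal weights on $k=\lceil n^{2s/(1+2s)}\rceil$ neighbors, ties being broken by index. Take the Huber loss with $\kappa=3L+2^{1/p}A$, and minimize over $[-L,L]$. Let $\beta$ be the largest value of $|r(X_i)-r(x)|$ among the neighbors. By (A1), (A2) and Chernoff's bound, $\mathbb E\beta^2\le C(k/n)^{2s}$.

Let $u>0$ and $t=r(x)+\beta+u$. If $\hat\theta_x>t$, then $t<L$ and the sum of $\rho'(Y_i-t)$ over the neighbors is nonnegative. Given the design, each term is bounded by $\kappa$ and has mean at most $-u/2$, because now $\Gamma''\ge1/2$ on $[-3L,3L]$. By Hoeffding's inequality, this event has probability at most $e^{-cku^2}$. The lower deviation is treated in the same way. Thus the risk is at most
$$C\big(k^{-1}+(k/n)^{2s}\big)\le Cn^{-2s/(1+2s)}$$
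for every $P\in\mathcal P$. Lemma 4 now gives the upper bound in (ii), and Theorem 2 gives the matching lower bound. ∎

### 2.2 Applications and remarks

*Gaussian curves.* Let $X$ be Gaussian in a separable Hilbert space, with infinitely many positive eigenvalues, and let $d$ be the norm distance. Reduce the first four principal scores modulo one, and let $d_0$ be the resulting distance on the torus $(\mathbb R/\mathbb Z)^4$. Then $d_0\le d$, and the reduced scores have a continuous positive density. So (A1) holds with $D=4$, and part (i) of the Corollary applies for every $b\le1$.

*Automatic kNN M-regression.* The proof of Theorem 1 is unchanged if the infimum in (3) is restricted to any family of estimators. Take the family (2), truncated to $[-2L,2L]$, with all losses, convex or not, all kernels and all $k$. The output is then a kNN M-estimator computed on modified responses, with $(\rho,K,k)$ chosen from the data. Under the conditions of part (i) of the Corollary, its maximal risk is at most $1+o(1)$ times the benchmark (3) for the triple best suited to $P$.

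*Unknown design.* The estimator uses $\mu$ only through the $T_Q$. If the suprema in (3) and (4) also run over a family of designs satisfying (A1) with common constants, the same proof gives an estimator that depends only on this family.

*The benchmark.* The factors $1\pm\gamma$ in (3) are usually immaterial, in the following sense. Fix $P$ and iterate the map $(n,L)\mapsto(n',(1+\gamma)L)$ for $\lfloor\lambda^2/4\rfloor$ steps, during which $n$ and $L$ change by less than a factor two. The successive ratios of minimax risks are at least one, and by Lemma 4 their product is at most $Cn^{2s}$. Hence all but a proportion $C\lambda^{-1/2}$ of them are below $\exp(\lambda^{-1/2})$.

## 3 Conclusion

Under (A1)–(A3), and relative to the benchmark (3), knowledge of the error law has no asymptotic value for the minimax integrated risk when $D>(3+\sqrt{17})b/2$. One estimator then attains the known-law risk with its constant, however irregular the central part of the law may be. Below this threshold the worst-case price is $n^{2s-\alpha}$, up to logarithms and along a subsequence. For $D\le(1+\sqrt{17})b/2$, the ordinary kNN estimator with Huber's loss already attains this worst-case exponent.

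Several questions remain open. Our estimator searches a very large list and uses $b$ and $L$, and we do not know whether an efficient procedure has the same guarantee. The threshold is sharp over the class of designs in (A1), but the design of Theorem 2 has gaps, and the threshold for the uniform law on a full cube may be lower. Smoothness above one, pointwise risk and dependent observations are not treated here.
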